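\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Neural collapse in the quietest directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the unconstrained features model of Mixon, Parshall and Pi, every rotation of a collapsed configuration minimizes empirical risk.
We ask where gradient flow puts the simplex, and we answer with an asymptotic formula for the limit point when the initial features are centered and random with any nonsingular covariance.
For large training sets, the class means form in the directions along which the initial features vary \textit{least}, and the flow selects the least collapsed minimizer with the same total covariance.
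\end{abstract}

\section{Introduction}

Suppose a training set contains $N$ examples from each of $C\geq2$ classes.
In the \textit{unconstrained features model} of Mixon, Parshall and Pi~\cite{MPP}, the feature vectors of these examples are the columns of a free variable $H\in\R^{p\times CN}$.
One trains $H$ together with a classifier $(W,b)\in\R^{C\times p}\times\R^C$ by running gradient flow on
\[
R_e(H,W,b):=\frac12\|WH+b1_{CN}^\top-I_C\otimes1_N^\top\|_F^2.
\]
The model was designed to explain the neural collapse phenomenon of Papyan, Han and Donoho~\cite{PHD}.
Put $J:=I_C-\frac1C1_C1_C^\top$.
It was observed in~\cite{MPP} that a trajectory which starts near the origin ends near a point of \textbf{strong neural collapse}:
\begin{equation}
\label{eq.snc}
\tag{SNC}
WW^\top=\sqrt NJ,\qquad H=\frac1{\sqrt N}(W\otimes1_N)^\top,\qquad b=\frac1C1_C.
\end{equation}
That paper solves a linearization of the flow, and it proves convergence to~\eqref{eq.snc} within a certain invariant subspace.

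According to~\eqref{eq.snc}, the class means form a regular simplex, but this simplex may have any orientation in $\R^p$.
\textit{Which simplex does gradient flow choose?}
The linearization suggests an answer.
If the columns of $M_0$ are the initial class means, then it magnifies $(\sqrt NM_0+W_0^\top)J$ at the same rate in every direction, and so one expects the simplex nearest to this matrix.
Within-class variation appears to play no role, since it lies in the kernel of the linearization (the eigenspace $E_3$ in~\cite{MPP}).
However, for random features, this kernel carries all but about $1/N$ of $\|H_0\|_F^2$, and we will see that it can decide the outcome.

To be explicit, draw the initial features independently with mean zero and covariance $\sigma^2K$, where $K$ has distinct eigenvalues $\kappa_1<\cdots<\kappa_p$.
Fix $\sigma\in(0,1]$, however small, and let $N\to\infty$.
We prove that the limit point of gradient flow has the following properties:

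\medskip
\noindent
\textbf{Location.}
The class means span the eigenspace of the $C-1$ \textit{smallest} eigenvalues of $K$.

\medskip
\noindent
\textbf{Shape.}
They form the image of a regular simplex under $K^{1/2}$, which is irregular if $C\geq3$.

\medskip
\noindent
\textbf{Variability.}
The features do not move in the other directions.
The classes account for a fraction $(\kappa_1+\cdots+\kappa_{C-1})/\tr K$ of the variance, which is the least that zero risk allows.

\medskip

These are consequences of a single formula that holds whenever $N\to\infty$ or $\sigma\to0$.
The formula reveals two thresholds.
The simplex turns toward the quiet directions at $\sigma^2\asymp1/(\sqrt N\log N)$, and strong neural collapse is lost at $\sigma^2\asymp1/\sqrt N$.
For fixed $N$ and $\sigma\to0$, the formula also proves the convergence to~\eqref{eq.snc} that was observed in~\cite{MPP}.

Landscape results such as~\cite{Zhou} are invariant under rotation, and so they cannot address our question.
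The closest work on neural collapse is due to Han, Papyan and Donoho~\cite{HPD}, who solve a modified flow in which the classifier is always optimal and the features are continually whitened.
There, the singular vectors of the whitened class means never move; whitening removes the effect we study.
Tirer, Huang and Niles-Weed~\cite{THN} prove that within-class variability decreases without whitening when the classifier is the optimal regularized one, and Seleznova et al.~\cite{Sel} derive collapse when a conserved matrix vanishes.

Our model is also a two-layer linear network, for which $HH^\top-W^\top W$ is conserved~\cite{ACH,DHL}.
The exact solutions we know of require this matrix to be a multiple of the identity, or else the initialization to be aligned with the target~\cite{Saxe,Tarmoun,Domine,MBB}.
For general initializations, the same matrix controls the rate of convergence~\cite{Min}.
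The idea that its entries set the speeds of individual neurons appears in~\cite{Kunin}, and Jarvis et al.~\cite{Jarvis} study the resulting race between two neurons for one output, partly by numerical means.
We determine the outcome of such a race for any number of neurons and classes, with a trained bias and no alignment assumption.
Like~\cite{Jacot,LLL}, we follow the trajectory from saddle to saddle, but here the centered labels have only one nonzero singular value, and the saddles are ordered by the initialization.

The next section states the formula and derives its consequences.
Section~3 contains the proof, and Section~4 lists some open problems.

\section{Random features and quiet collapse}

Put $k:=C-1$.
Fix $p\geq k$, a matrix $\tilde W\in\R^{C\times p}$, and a distribution on $\R^p$ that has a density, mean zero and finite fourth moments.
Let $K$ denote its covariance, with eigenvalues $0<\kappa_1\leq\cdots\leq\kappa_p$.
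Given $\sigma\in(0,1]$, draw the columns of $H_0/\sigma$ independently from this distribution, and take $W_0=\sigma\tilde W$ and $b_0=0$.
(An independent random $\tilde W$ is covered by conditioning.)
The relevant parameters are
\[
s:=C\sigma^2\sqrt N,\qquad \eps:=\Big(N+\frac{\sqrt N}{\sigma^2}\Big)^{-1/2},\qquad L:=\log\frac1\eps.
\]
Let $\pol(\cdot)$ denote the polar factor, which replaces each nonzero singular value by $1$, and define
\begin{gather*}
D:=\frac{H_0H_0^\top-W_0^\top W_0}{\sqrt N},\qquad \gamma(x):=\frac{\sqrt{x^2+4}-x}2,\qquad \Gamma:=\gamma(D),\\
Q:=\pol\Big(\Gamma^L(\sqrt NM_0+\Gamma W_0^\top)J\Big).
\end{gather*}
Note that $D=\Gamma^{-1}-\Gamma$.
When $Q$ has rank $k$, we have $Q^\top Q=J$, and so its columns form a regular simplex.
Since $\gamma$ is decreasing, multiplication by $\Gamma^L$ acts like $L$ steps of inverse iteration.
We write $\approx$ when the relative error in Frobenius norm tends to zero in probability.

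\begin{theorem}
\label{thm.main}
Consider any sequence of pairs $(N,\sigma)$ for which $\eps\to0$.
With probability tending to $1$, gradient flow converges to a point $(H,W,b)$ of zero risk.
This point exhibits \textbf{quiet collapse}, meaning
\begin{align}
\label{eq.qc1}\tag{QC1}
W&\approx N^{1/4}Q^\top\Gamma^{1/2},\\
\label{eq.qc2}\tag{QC2}
H&\approx N^{-1/4}(\Gamma^{-1/2}Q)\otimes1_N^\top+(I-QQ^\top)H_0,\\
\label{eq.qc3}\tag{QC3}
b&\approx\tfrac1C1_C.
\end{align}
\end{theorem}

Before interpreting this result, we remove the randomness and describe $Q$ more explicitly.
In what follows, $\|\cdot\|$ is the Frobenius or Euclidean norm, and implicit constants are uniform in time and along the sequence.
Let the columns of $\Phi\in\R^{C\times k}$ be an orthonormal basis for $1_C^\perp$, and put
\[
\delta:=\sigma N^{-1/4},\qquad \Xi:=N^{-1/4}(\sqrt NM_0+\Gamma W_0^\top)\Phi.
\]
Then $\delta\to0$ and $s=CN\delta^2$.
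By passing to a subsequence, we may assume that $N$ is constant or tends to infinity, and that $s$ converges in $[0,\infty]$.
For suitable constants, the following then hold with probability eventually as close to $1$ as we like:
\begin{itemize}
\item[(i)] $\|M_0\|\lesssim\sigma/\sqrt N$ and $\|D/s-K\|\lesssim1/\sqrt N$.
\item[(ii)] If $\Pi\neq0$ projects onto the eigenvectors of $K$ with eigenvalue below some level, then the $\min(k,\operatorname{rank}\Pi)$ largest singular values of $\Pi\Xi$ are $\gtrsim\delta$.
\end{itemize}
Indeed, (i) is Chebyshev's inequality.
It implies that $\Gamma$ has a deterministic limit, and so $\Xi/\delta$ converges in distribution to a matrix with a density (by the central limit theorem if $N\to\infty$).
This gives (ii).
It therefore suffices to prove our claims along some subsequence of every deterministic sequence that satisfies (i) and (ii).
We fix such a sequence, pass to subsequences freely, and denote limits by bars.

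The flow commutes with orthogonal transformations of $\R^p$, and so we work in an eigenbasis of $D$, which we may assume converges.
Write
\[
\Gamma=\operatorname{diag}(\gamma_j)=gA,\qquad A=\operatorname{diag}(a_j),\qquad 1=a_1\geq\cdots\geq a_p.
\]
By (i), we have $g\asymp1/(1+s)$, $\bar g\leq1$, $\bar a_p>0$ and $\eps^2\asymp g\delta^2$.
We may assume that $g\leq2$, that $\Xi/\delta\to\Theta$, and that each $L|a_i-a_j|$ converges in $[0,\infty]$.
Say that $i$ and $j$ belong to the same \textit{cluster} if this limit is finite.
The clusters are consecutive intervals $\Cl_1,\Cl_2,\ldots$ of $[p]:=\{1,\ldots,p\}$, and $\bar a_j$ is constant on each.

If $N$ is constant, then $|a_i-a_j|\lesssim\eps^2$, and there is only one cluster.
If $N\to\infty$ and $\kappa_i=\kappa_j$, then since $(\log\gamma)'(x)=-(x^2+4)^{-1/2}$, we have $|a_i-a_j|\lesssim sN^{-1/2}/(1+s)\lesssim\eps$, and so $i$ and $j$ share a cluster.
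In either case, (ii) implies that the rows of $\Theta$ indexed by $\Cl_1\cup\cdots\cup\Cl_\ell$ form a matrix of full rank for every $\ell$.

Next, we orthogonalize the rows of $\Theta$ one cluster at a time.
Let $\Cl_\rho$ be the cluster that contains $k$.
Let $\Lambda_\ell$ be the diagonal matrix whose $j$th entry is $\lim(a_j/a_{\min\Cl_\ell})^L>0$ for $j\in\Cl_\ell$ and zero otherwise.
Starting from $\Psi_0:=0\in\R^{p\times k}$ and $\Pi_0:=I_k$, define
\[
B_\ell:=\Lambda_\ell\Theta\Pi_{\ell-1},\qquad
\Psi_\ell:=\Psi_{\ell-1}+\pol(B_\ell),\qquad
\Pi_\ell:=I_k-\Psi_\ell^\top\Psi_\ell
\]
for $\ell\in[\rho]$, and put $\Psi:=\Psi_\rho$.
By the rank condition, the rows of $\Psi_\ell$ in the first $\ell$ clusters are orthonormal when $\ell<\rho$, while $\Psi$ has orthonormal columns.
The projection $\Psi\Psi^\top$ is block diagonal with respect to the clusters, equal to the identity before $\Cl_\rho$ and to zero after it.
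In particular, it commutes with $\bar A$.

\begin{lemma}
\label{lem.polar}
$Q\to\Psi\Phi^\top$.
\end{lemma}

\begin{proof}
We have $Q=\pol(A^L\Xi)\Phi^\top$.
Let $\tilde\Psi$ be a limit point of $\pol(A^L\Xi)$, and suppose inductively that it agrees with $\Psi$ on the first $\ell-1$ clusters.
Since $\tilde\Psi$ has orthonormal columns, $T:=\tilde\Psi-\Psi_{\ell-1}$ satisfies $T^\top T=\Pi_{\ell-1}$.
The matrix $A^L\Xi\pol(A^L\Xi)^\top$ is symmetric and positive semidefinite.
Zero out its rows and columns in the first $\ell-1$ clusters, divide by $\delta a_{\min\Cl_\ell}^L$, and take the limit to get
\[
S:=\Lambda_\ell\Theta T^\top=B_\ell T^\top\succeq0.
\]
Then $S^2=B_\ell B_\ell^\top$ and $ST=B_\ell$, and so $\pol(B_\ell)=S^\dagger ST$ is the projection of $T$ onto the column space of $B_\ell$.
If $\ell<\rho$, this column space is the coordinate subspace of $\Cl_\ell$, and the induction continues.
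If $\ell=\rho$, then $\|\pol(B_\ell)\|^2=\operatorname{rank}\Pi_{\ell-1}=\|T\|^2$, and so $T=\pol(B_\ell)$.
\end{proof}

We can now read off the behavior described in the introduction.
Let $M\in\R^{p\times C}$ denote the class means of the limit point, and let $\Sigma_B:=\frac1CMJM^\top$ and $\Sigma_W$ denote its between-class and within-class covariances.

\begin{theorem}
\label{thm.regimes}
In the setting of Theorem~\ref{thm.main}, the following hold in probability.
\begin{itemize}
\item[(a)]
The $k$ leading eigenvalues of $WW^\top/\sqrt N$ are asymptotic to $\gamma(s\kappa_1),\ldots,\gamma(s\kappa_k)$, and those of $\sqrt NM^\top M$ to their reciprocals.
Furthermore, \eqref{eq.snc} holds with $\approx$ in place of equality if and only if $s\to0$.
\item[(b)]
If $s\log(2N)\to x\in[0,\infty)$, then $Q\approx\pol(e^{-xK/4}(\sqrt NM_0+W_0^\top)J)$.
\item[(c)]
Suppose $p>k$ and $\kappa_k<\kappa_{k+1}$, and let $\Pi_{\min}$ project onto the eigenspace of $K$ for $\kappa_1,\ldots,\kappa_k$.
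If $s\log(2N)\to\infty$, then $QQ^\top\to\Pi_{\min}$.
If in addition $\sigma$ is constant, then
\[
\Sigma_B\to\sigma^2K\Pi_{\min},\qquad \Sigma_W\to\sigma^2K(I-\Pi_{\min}),\qquad W^\top W\to(C\sigma^2K)^{-1}\Pi_{\min}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
For (a), average \eqref{eq.qc2} over each class and apply (i) to get $M\approx N^{-1/4}\Gamma^{-1/2}Q$.
The eigenvalues of $\Psi^\top\bar A^{\pm1}\Psi$ are $\bar a_1^{\pm1},\ldots,\bar a_k^{\pm1}$, and $\gamma_j/\gamma(s\kappa_j)\to1$.
The first claim then follows from Lemma~\ref{lem.polar}, and it shows that \eqref{eq.snc} requires $s\to0$.
Conversely, if $s\to0$, then $\Gamma\to I$ and $\|H_0\|\lesssim\sqrt sN^{1/4}=o(N^{1/4})$, and so quiet collapse reduces to~\eqref{eq.snc}.

For (b), we have $s\to0$ and $L=\frac12\log N+\frac12\log(1+C/s)$, and so $sL\to x/2$.
Since $\log\gamma(y)=-y/2+O(y^3)$, it follows that $\Gamma\to I$ and $\Gamma^L\to e^{-xK/4}$.
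It remains to note that $\pol$ is continuous on matrices of rank $k$.

For (c), we have $N\to\infty$ and $L(a_k-a_{k+1})\gtrsim Ls/(1+s)\to\infty$.
Thus, $k$ is the last member of its cluster, and $\Psi\Psi^\top$ projects onto the first $k$ coordinates.
If $\sigma$ is constant, substitute $\sqrt N\Gamma\to(C\sigma^2K)^{-1}$ into \eqref{eq.qc1} and \eqref{eq.qc2}.
\end{proof}

For constant $\sigma$, part (c) implies that the statistic $\tr(\Sigma_W\Sigma_B^\dagger)$, which is used to measure variability collapse in~\cite{PHD}, tends to zero.
This happens even though at least a fraction $1-k/p$ of the initial within-class variance survives.

\section{The effect of within-class variation}

We start by rescaling.
Put $F:=(\Phi\otimes1_N)/\sqrt N$, $f:=1_{CN}/\sqrt{CN}$ and $\lambda:=C\sqrt N$, and let $t$ denote $\sqrt N$ times the original time.
Define
\begin{gather*}
G:=N^{-1/4}H,\qquad V:=GF,\qquad m:=Gf,\qquad U:=N^{-1/4}W^\top\Phi,\\
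w:=N^{-1/4}W^\top1_C/\sqrt C,\qquad \beta:=\sqrt C\Phi^\top b,\qquad \alpha:=1_C^\top b-1+e^{-\lambda t}.
\end{gather*}
Then $U,V,w,m$ are initially $O(\delta)$, while $\beta$ and $\alpha$ are initially zero.
In terms of
\[
P:=U^\top G+\beta f^\top-F^\top,\qquad \tilde q:=G^\top w+\alpha f,\qquad q:=\tilde q-e^{-\lambda t}f,
\]
we have $R_e=\frac N2(\|P\|^2+\|q\|^2)$, and gradient flow reads
\begin{equation}
\label{eq.flow}
G'=-UP-wq^\top,\quad U'=-GP^\top,\quad w'=-Gq,\quad \beta'=-\lambda Pf,\quad \alpha'=-\lambda f^\top\tilde q.
\end{equation}
Differentiation verifies the conservation law $GG^\top=D+UU^\top+ww^\top$, which gives
\begin{equation}
\label{eq.UV}
U'=V-(D+UU^\top+ww^\top)U-m\beta^\top,\qquad V'=U-(UU^\top+ww^\top)V.
\end{equation}
The term $DU$ is absent from the linearization in~\cite{MPP}.
It damps the classifier in the directions where the features vary most.
Our first lemma shows that $w$, $m$ and the bias are negligible in~\eqref{eq.UV}.
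To state it, let a dot denote differentiation in $\tau:=g(t-1)$, and put
\[
X:=\Gamma^{1/2}V,\qquad Y:=\Gamma^{-1/2}U,\qquad Z:=(I+\Gamma^2)^{-1}(X+\Gamma^2Y).
\]

\begin{lemma}\
\label{lem.reduce}
\begin{itemize}
\item[(a)]
For all $t\geq0$, the quantities $P$, $q$, $X$, $Y$ and $\sqrt gG$ are $O(1)$, while $w$, $m$, $\alpha$ and $\beta/\sqrt g$ are $O(\delta)$.
Also, $U=O(\delta)$ for $t\leq1$, $w=O(g\delta)$ for $t\geq1$, and $\int_0^\infty\|\tilde q\|^2dt\lesssim\delta^2$.
\item[(b)]
For all $\tau\geq0$, it holds that
\begin{gather}
\label{eq.XY}
\dot X=A(Y-YY^\top X)+O(\eps^2),\quad g^2A\dot Y=X-Y+\Gamma(I-YY^\top)\Gamma Y+O(\eps^2),\\
\label{eq.risk}
\|P\|^2=k-2\langle X,Y\rangle+\|Y\|^2-\|\Gamma Y\|^2+\|Y^\top\Gamma Y\|^2+o(1).
\end{gather}
\item[(c)]
At $\tau=0$, we have $X,Y=O(\eps)$, and $Z/\eps$ converges to a matrix that is obtained from $\Theta$ by multiplying each cluster of rows by a positive scalar.
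\end{itemize}
\end{lemma}

\begin{proof}
Initially, $\|G\|\lesssim\sqrt s$ and $\delta\sqrt s\lesssim1$.
Since risk decreases, $P$ and $q$ are $O(1)$.
Next, \eqref{eq.flow} gives
\begin{align*}
\tfrac12\big(\|w\|^2+\alpha^2/\lambda\big)'&=-\|\tilde q\|^2+e^{-\lambda t}w^\top m,\\
\tfrac12\big(\|m\|^2+(\|\beta\|^2+\alpha^2)/\lambda\big)'&=-\|Pf\|^2-(f^\top\tilde q)^2+e^{-\lambda t}w^\top m.
\end{align*}
Add these and apply Gr\"onwall's inequality to get $w,m=O(\delta)$ and $\int\|\tilde q\|^2\lesssim\delta^2$.
Since $U^\top G=(P+F^\top)(I-ff^\top)+U^\top mf^\top$, the conservation law implies
\[
(g^{-1}-g)\|U\|^2+\|U\|^4/k\leq\|U^\top G\|^2\lesssim1+\delta^2\|U\|^2.
\]
Thus, $\|U\|^2\lesssim g$ and $\|G\|^2=\tr D+\|U\|^2+\|w\|^2\lesssim1/g$, and so $X,Y=O(1)$.
The equations $\beta'=-\lambda(\beta+U^\top m)$ and $\alpha'=-\lambda(\alpha+w^\top m)$ then give the bounds on $\beta$ and $\alpha$.
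Also, $w'=-GG^\top w+O(\delta)$ with $GG^\top\succeq(g^{-1}-g)I$.
This gives $w=O(g\delta)$ for $t\geq1$ when $g\leq\frac12$, and otherwise there is nothing to prove.
Finally, $(\|U\|^2+\|V\|^2)'\leq4\langle U,V\rangle+O(\delta^2)$, and so $U,V=O(\delta)$ for $t\leq1$.

For (b), multiply the two equations in~\eqref{eq.UV} by $\Gamma^{1/2}$ and $\Gamma^{1/2}/g$, respectively, and use $\Gamma D=I-\Gamma^2$ and $g\delta^2\asymp\eps^2$.
To get~\eqref{eq.risk}, expand $\|U^\top G-F^\top\|^2$ with the conservation law.

For (c), note that for $t\leq1$, \eqref{eq.UV} implies
\[
(V+\Gamma U)'=\Gamma(V+\Gamma U)+O(\delta^3),\qquad (U-\Gamma V)'=-\Gamma^{-1}(U-\Gamma V)+O(\delta^3).
\]
At $t=1$, it follows that $V+\Gamma U=e^\Gamma\Xi+O(\delta^3)$ and $U-\Gamma V=O(\delta e^{-1/g}+g\delta^3)=O(g\delta)$.
Hence $X,Y=O(\eps)$ and $Z=(I+\Gamma^2)^{-1}\Gamma^{1/2}e^\Gamma\Xi+o(\eps)$.
\end{proof}

The scalars in (c) rescale each $B_\ell$ without changing $\Psi_\ell$.
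We absorb them into $\Theta$, so that $Z/\eps\to\Theta$ at $\tau=0$.

We will show that the rows of $X$ and $Y$ grow to size $1$ one cluster at a time.
This takes time of order $L$, and $g$ may tend to zero, and so we need estimates that are uniform in both respects.
Let $x_j,y_j,z_j,\theta_j\in\R^k$ denote the transposed rows of $X,Y,Z,\Theta$, and put $n_j:=\|x_j\|+\|y_j\|$.
A hat denotes division by $\eps e^{a_j\tau}$, for example $\hat n_j:=n_j/(\eps e^{a_j\tau})$.
Given a possibly empty initial segment $\I$ of $[p]$, let $X_\I$ and $Y_\I$ consist of the corresponding rows, and put
\[
d:=\|Y_\I Y_\I^\top-I\|+\|Y_\I-X_\I\|,\quad \omega:=\eps^2+\sum_{j\notin\I}n_j^2,\quad \eta:=d+\omega,\quad \Pi:=I_k-X_\I^\top X_\I.
\]
The next lemma says that rows which have finished growing stay in place, while each other row grows at rate $a_j$ in their orthogonal complement.

\begin{lemma}
\label{lem.saddle}
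Let $0\leq\tau_0\leq\tau$, and take all suprema and integrals over $[\tau_0,\tau]$.
\begin{itemize}
\item[(a)]
There is a constant $d_0>0$ such that $\sup d\leq d_0$ implies
\[
\sup d+\int\eta+\|X_\I(\tau)-X_\I(\tau_0)\|\lesssim d(\tau_0)+\sup\omega+\int\omega.
\]
\item[(b)]
For each $j\notin\I$, we have $\hat n_j(\tau)\lesssim(\hat n_j(\tau_0)+\eps)\exp(O(\int\eta))$, and both $\hat x_j(\tau)$ and $\hat y_j(\tau)$ equal
\[
\Pi(\tau_0)\hat z_j(\tau_0)+O\Big(e^{-a_j(\tau-\tau_0)}\hat n_j(\tau_0)+\eps+\int\eta\hat n_j\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), we restrict $X,Y,A,\Gamma$ to $\I$ and drop the subscript.
Put $E:=YY^\top-I$ and $R:=Y-X$.
Then \eqref{eq.XY} becomes
\[
\dot X=A(R-EX)+O(\omega),\qquad g^2A\dot Y=-R-\Gamma E\Gamma Y+O(\omega).
\]
In particular, $\dot X=O(\eta)$.
Put $\Omega:=I-XX^\top+\Gamma E\Gamma$ and $\Delta:=XY^\top-I$, both of which are $O(d)$.
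The product rule gives
\begin{align*}
\dot\Omega&=-A(I+E)\Omega-\Omega(I+E)A+O(\omega),\\
g^2\dot\Delta&=-g^2A(I+E)\Delta-\big(\Delta(I+\Gamma E\Gamma)+\Omega\big)A^{-1}+O(\omega),\\
g^2\dot R&=-(A^{-1}+g^2A)R+O(\|E\|+\omega).
\end{align*}
If $d_0$ is small, then each of $u=\|\Omega\|,\|\Delta\|,\|R\|$ satisfies an inequality $\mu\dot u\leq-cu+v$ almost everywhere, with $\mu\in\{1,g^2\}$ and $c>0$ constant.
Here, $v\geq0$ is $O(\omega)$, $O(\|\Omega\|+\omega)$ and $O(\|E\|+\omega)$, respectively.
Writing $[u]:=\sup\|u\|+\int\|u\|$, such an inequality implies $[u]\lesssim u(\tau_0)+[v]$ uniformly in $\mu\in(0,4]$.
Therefore,
\[
[\Omega]+[\Delta]\lesssim d(\tau_0)+[\omega],\qquad [R]\lesssim d(\tau_0)+[E]+[\omega].
\]
Next, we have the identity $E+\Gamma E\Gamma=\Delta+\Delta^\top+\Omega+RR^\top$.
The left-hand side has entries $(1+\gamma_i\gamma_j)E_{ij}$, and so $[E]\leq2[\Delta]+[\Omega]+d_0[R]$.
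For small $d_0$, these bounds combine to give $[d]\lesssim d(\tau_0)+[\omega]$, and (a) follows.

For (b), we return to the full matrices and put $r_j:=y_j-x_j$.
By~\eqref{eq.XY},
\begin{align}
\nonumber
\dot x_j&=a_j(I-X^\top Y)y_j+O(\eps^2),\\
\label{eq.z}
\dot z_j&=a_jz_j-(1+\gamma_j^2)^{-1}(a_jX^\top Y+\gamma_j^2Y^\top AY)y_j+O(\eps^2),\\
\nonumber
\dot r_j&=-(g^2a_j)^{-1}r_j-(Y^\top AY-a_jX^\top Y)y_j+O(\eps^2/g^2).
\end{align}
Up to errors of size $O(\eta)$, we have $X^\top Y=X_\I^\top X_\I$, $Y^\top AY=X_\I^\top A_\I X_\I$, $X_\I\Pi=0$ and $\dot X_\I=0$.
(This does not require $d$ to be small.)
Consequently,
\begin{gather}
\label{eq.rows}
\frac d{d\tau}(\Pi z_j)=a_j\Pi z_j+O(\eta n_j+\eps^2),\qquad \frac d{d\tau}(X_\I x_j)=O(\eta n_j+\eps^2),\\
\label{eq.r}
\dot r_j=-(g^2a_j)^{-1}r_j-X_\I^\top(A_\I-a_jI)X_\I(r_j+x_j)+O(\eta n_j+\eps^2/g^2).
\end{gather}
Since $A_\I\succeq a_jI$, the vector $r_j$ is damped at rate at least $g^{-2}$.
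Integration then gives
\[
\|X_\I x_j\|+\|r_j\|\lesssim n_j(\tau_0)+\eps^2(1+\tau)+\int\eta n_j,\qquad
\|\Pi\hat z_j-\Pi(\tau_0)\hat z_j(\tau_0)\|\lesssim\eps+\int\eta\hat n_j
\]
at time $\tau$.
Both $x_j$ and $y_j$ are within $O(\|X_\I x_j\|+\|r_j\|)$ of $\Pi z_j$.
This proves the second claim in (b), and the first follows from it by Gr\"onwall's inequality.
\end{proof}

With these estimates, we can identify every transition of the trajectory.

\begin{theorem}
\label{thm.path}
For $\ell\in[\rho]$, put $a:=a_{\min\Cl_\ell}$ and $\tau_\ell:=L/a$.
\begin{itemize}
\item[(a)]
For $j\geq\min\Cl_\ell$ and $0\leq\tau\leq\tau_\ell$, we have $n_j(\tau)\lesssim e^{a(\tau-\tau_\ell)}$.
\item[(b)]
Uniformly for $u$ in bounded sets, both $X(\tau_\ell+u)$ and $Y(\tau_\ell+u)$ converge to
\begin{equation}
\label{eq.orbit}
\Psi_{\ell-1}+e^{\bar au}B_\ell(I+e^{2\bar au}B_\ell^\top B_\ell)^{-1/2}.
\end{equation}
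\end{itemize}
\end{theorem}

\begin{proof}
Take $\I:=\Cl_1\cup\cdots\cup\Cl_{\ell-1}$.
We proceed by induction, with the hypothesis that there are times $\tau_0\geq0$ such that $\tau_\ell-\tau_0\to\infty$ and
\begin{equation}
\label{eq.hyp}
X_\I(\tau_0),\,Y_\I(\tau_0)\to\Psi_\I,\qquad \sup_{[0,\tau_0]}\hat n_j=O(1),\qquad \Pi_{\ell-1}\hat z_j(\tau_0)\to\Pi_{\ell-1}\theta_j
\end{equation}
for every $j\notin\I$.
For $\ell=1$, this holds with $\tau_0=0$ by Lemma~\ref{lem.reduce}(c).

First, we follow the trajectory from $\tau_0$ until shortly before $\tau_\ell$.
As long as $d\leq d_0$ and $\int_{\tau_0}^\tau\eta\leq1$, Lemma~\ref{lem.saddle}(b) gives $\hat n_j=O(1)$ for $j\notin\I$, and so $\omega\lesssim\eps^2e^{2a\tau}=e^{2a(\tau-\tau_\ell)}$.
Lemma~\ref{lem.saddle}(a) then gives
\[
d(\tau)+\int_{\tau_0}^\tau\eta+\|X_\I(\tau)-\Psi_\I\|\lesssim o(1)+e^{2a(\tau-\tau_\ell)}.
\]
By continuity, these bounds persist until $\tau_\ell-h_0$ for some constant $h_0$.
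Since $\eta=O(1)$, Lemma~\ref{lem.saddle}(b) extends the bound $\hat n_j=O(1)$ to $\tau_\ell+h$ for every fixed $h$, with a constant that depends on $h$.
This proves (a).
The same lemma shows that for fixed $u\leq-h_0$,
\begin{equation}
\label{eq.exit}
\hat x_j(\tau_\ell+u),\ \hat y_j(\tau_\ell+u)=\Pi_{\ell-1}\theta_j+O(e^{2\bar au})+o(1).
\end{equation}
For $j\notin\I$, we have $\eps e^{a_j\tau_\ell}=e^{L(a_j/a-1)}\to(\Lambda_\ell)_{jj}$, and so
\begin{equation}
\label{eq.asymp}
X(\tau_\ell+u),\ Y(\tau_\ell+u)=\Psi_{\ell-1}+e^{\bar au}B_\ell+O(e^{2\bar au})+o(1).
\end{equation}

Next, we prove (b).
By~\eqref{eq.XY}, $X$ is uniformly Lipschitz.
If $\bar g>0$, then so is $Y$.
If $\bar g=0$, then $g^2A(\dot Y-\dot X)=-(Y-X)+o(1)$, and so $Y-X\to0$ uniformly.
Thus, every subsequence of the curves $u\mapsto(X,Y)(\tau_\ell+u)$ has a locally uniform limit point.
This limit solves \eqref{eq.XY} with coefficients $\bar A,\bar g$ and no error terms.
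(When $\bar g=0$, we read this as the first equation with $Y=X$.)
Taking both $X$ and $Y$ equal to \eqref{eq.orbit} gives a solution of the same system.
Indeed, $XX^\top$ then commutes with $\bar A$, and both equations reduce to $\dot\varsigma=\bar a\varsigma(1-\varsigma^2)$ for the singular values $\varsigma$ of the second term.
By~\eqref{eq.asymp}, these two solutions tend to the equilibrium $X=Y=\Psi_{\ell-1}$ as $u\to-\infty$, and they differ by $O(e^{2\bar au})$.

We claim that they coincide; a similar argument appears in~\cite{LLL}.
The linearization at the equilibrium splits into one block for $\I$ and one for each $j\notin\I$.
By \eqref{eq.rows} and \eqref{eq.r}, the eigenvalues of block $j$ are $\bar a_j\leq\bar a$ or nonpositive.
The proof of Lemma~\ref{lem.saddle}(a) with $\omega=0$ shows that the equilibrium is Lyapunov stable when the rows outside $\I$ vanish, and so the block for $\I$ has no eigenvalue with positive real part.
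(When $\bar g=0$, use the same equations with $r_j=0$, $R=0$ and $\Omega=-E$.)
Hence, in a suitable norm, the difference of our solutions grows at exponential rate at most $\frac32\bar a$ while $u$ is sufficiently negative.
For such $u$, this difference is $O(e^{3\bar a(u-v)/2}e^{2\bar av})$ for every $v<u$.
Sending $v\to-\infty$ shows that it vanishes, and (b) follows from uniqueness for the initial value problem.

It remains to verify \eqref{eq.hyp} for $\ell+1$ when $\ell<\rho$.
Fix $h\geq h_0$ and $j\notin\I\cup\Cl_\ell$.
On $[\tau_\ell-h,\tau_\ell+h]$, part (b) gives $X\Pi_\ell,Y\Pi_\ell\to0$, and so $\Pi_\ell\hat z_j$ changes by $o(1)$ according to~\eqref{eq.z}.
Since $z_j$ is a convex combination of $x_j$ and $y_j$, \eqref{eq.exit} then gives
\[
\Pi_\ell\hat z_j(\tau_\ell+h)=\Pi_\ell\theta_j+O(e^{-2\bar ah})+o(1).
\]
Now define $\eta$ with $\I\cup\Cl_\ell$ in place of $\I$.
Since \eqref{eq.orbit} converges exponentially to $\Psi_\ell$ as $u\to\infty$, the limit of $\int_{\tau_\ell}^{\tau_\ell+h}\eta$ is bounded independently of $h$.
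By Lemma~\ref{lem.saddle}(b), so is the limit superior of $\sup_{[0,\tau_\ell+h]}\hat n_j$.
Finally, $\tau_{\ell+1}-\tau_\ell\to\infty$ by the definition of clusters.
We may therefore take the new $\tau_0$ to be $\tau_\ell+h$, where $h\to\infty$ sufficiently slowly.
\end{proof}

Theorem~\ref{thm.path} brings the trajectory close to zero risk.
To finish, we must show that it does not drift afterward, and that the features have not moved in the unused directions.
We apply three standard facts about the gradient flow of a real analytic function.
Every bounded trajectory converges to a critical point, and all critical points sufficiently near a given one have the same value~\cite{Loj}.
Also, every local minimizer is Lyapunov stable~\cite{AK}.

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The trajectory is bounded by Lemma~\ref{lem.reduce}(a), and so it converges.
The bounds on $\beta$ and $\alpha$ give~\eqref{eq.qc3}.

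Put $\Pi^\perp:=I_p-\Psi\Psi^\top$.
This projection annihilates the coordinates before $\Cl_\rho$.
By Theorem~\ref{thm.path} with $\ell=\rho$, the matrix $\Pi^\perp A^{1/2}Y$ is therefore $O(e^{a(\tau-\tau_\rho)})$ on $[0,\tau_\rho]$, and it tends to zero uniformly for bounded $\tau-\tau_\rho$.
Take $\tau_*:=\tau_\rho+h$, where $h\leq L$ tends to infinity sufficiently slowly, and let $t_*$ be the corresponding value of $t$.
Then
\begin{equation}
\label{eq.star}
X(\tau_*),\,Y(\tau_*)\to\Psi,\qquad \sqrt g\int_0^{t_*}\|\Pi^\perp U\|\,dt=O(\delta)+\int_0^{\tau_*}\|\Pi^\perp A^{1/2}Y\|\,d\tau\to0.
\end{equation}
Since $\Psi\Psi^\top$ commutes with $\bar\Gamma$, \eqref{eq.risk} gives $\|P(t_*)\|\to0$.
Lemma~\ref{lem.reduce}(a) gives $\|q(t_*)\|\to0$.
We claim that the limit point has zero risk, and that
\begin{equation}
\label{eq.tail}
\int_0^{t_*}\|w\|\|q\|\,dt\to0,\qquad \sqrt g\,\|G(\infty)-G(t_*)\|\to0.
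\end{equation}

First, suppose $N$ is constant.
Then $\Gamma\to I$, and the integral is $O(\eps L)$.
At time $t_*$, we have $U,GF\to\Psi$ and $GG^\top\to\Psi\Psi^\top$, and so $G\to\Psi F^\top$.
Thus, the state at time $t_*$ tends to a global minimizer of the fixed polynomial $R_e$, and the claim follows from the facts above.

Next, suppose $N\to\infty$.
Then $\|\tilde q\|^2\geq w^\top(GG^\top-mm^\top)w\gtrsim N\delta^2\|w\|^2$ by (i), and so
\[
\int_0^\infty\|w\|\|q\|\,dt\lesssim\frac1{\sqrt N\delta}\int_0^\infty\|\tilde q\|^2dt+\delta\int_0^\infty e^{-\lambda t}dt\lesssim\delta.
\]
Since risk decreases, $U^\top V=I+PF=I+o(1)$ for all $t\geq t_*$.
Combined with $\|V\|^2\lesssim1/g$, this implies $U^\top U\succeq cgI$ for some constant $c>0$.
By~\eqref{eq.flow},
\[
P'=-P(G^\top G+\lambda ff^\top)-U^\top UP-U^\top wq^\top,
\]
and so $\|P\|'\leq-cg\|P\|+O(\|w\|\|q\|)$.
It follows that
\[
\sqrt g\int_{t_*}^\infty\|G'\|\,dt\lesssim\int_{t_*}^\infty\big(g\|P\|+\|w\|\|q\|\big)dt\lesssim\|P(t_*)\|+\delta\to0.
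\]
The limiting risk is zero because $\|P\|$ and $\|q\|^2$ are integrable.
This proves the claim.

From now on, we evaluate at $t=\infty$.
By \eqref{eq.star} and \eqref{eq.tail}, we have $X\to\Psi$.
Since $P=0$ implies $Y^\top X=I$, every limit point of $Y$ takes the form $\Psi+Y_\perp$ with $\Psi^\top Y_\perp=0$.
Then \eqref{eq.risk} gives
\begin{align*}
0&=\|Y_\perp\|^2-\|\bar\Gamma Y_\perp\|^2+\|\Psi^\top\bar\Gamma\Psi+Y_\perp^\top\bar\Gamma Y_\perp\|^2-\|\Psi^\top\bar\Gamma\Psi\|^2\\
&\geq\big(\|Y_\perp\|^2-\|\bar\Gamma Y_\perp\|^2\big)+\|Y_\perp^\top\bar\Gamma Y_\perp\|^2.
\end{align*}
Both terms are nonnegative since $0\preceq\bar\Gamma\preceq I$.
The second forces $\bar\Gamma Y_\perp=0$, and then the first forces $Y_\perp=0$.
Thus $Y\to\Psi$, which together with $w=O(g\delta)$ and Lemma~\ref{lem.polar} gives~\eqref{eq.qc1}.

Finally, $P=0$ gives $\Psi^\top\bar A^{1/2}\sqrt gG=F^\top+o(1)$.
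Multiply by $\bar A^{-1/2}\Psi$ to get
\[
\Psi\Psi^\top G=\Gamma^{-1/2}\Psi F^\top+o(g^{-1/2}).
\]
Meanwhile, integrating $\Pi^\perp G'=-\Pi^\perp UP-\Pi^\perp wq^\top$ over $[0,t_*]$ and applying \eqref{eq.star} and \eqref{eq.tail} gives $\Pi^\perp G=\Pi^\perp G(0)+o(g^{-1/2})$.
Since $\|G\|\geq\|V\|\gtrsim g^{-1/2}$, adding these identities and applying Lemma~\ref{lem.polar} gives~\eqref{eq.qc2}.
\end{proof}

One might expect gradient flow to favor a small classifier and well-separated classes.
Our last result shows that for constant $\sigma$, it selects the opposite extreme.

\begin{lemma}
Suppose $R_e(H,W,b)=0$ and the total covariance $\Sigma:=\Sigma_B+\Sigma_W$ of the features has eigenvalues $0<\nu_1\leq\cdots\leq\nu_p$.
Then
\[
\tr\Sigma_B\geq\sum_{j=1}^k\nu_j,\qquad \|W\|_F^2\leq\frac1C\sum_{j=1}^k\frac1{\nu_j}.
\]
In the setting of Theorem~\ref{thm.regimes}(c) with constant $\sigma$, the limit point of gradient flow asymptotically achieves equality in both bounds.
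\end{lemma}

\begin{proof}
Zero risk gives $WH(I-ff^\top)=J\otimes1_N^\top$, and so $W\Sigma W^\top=J/C$ and $\Sigma W^\top=MJ/C$.
The first identity implies that $\Pi:=C\Sigma^{1/2}W^\top W\Sigma^{1/2}$ is an orthogonal projection of rank $k$, and the second gives $\Sigma_B=\Sigma^{1/2}\Pi\Sigma^{1/2}$.
Thus, $\tr\Sigma_B=\tr(\Pi\Sigma)$ and $\|W\|_F^2=\frac1C\tr(\Pi\Sigma^{-1})$, and both bounds follow from Ky Fan's principle.
For the last claim, Theorem~\ref{thm.regimes}(c) gives $\Sigma\to\sigma^2K$ and $\Pi\to\Pi_{\min}$.
\end{proof}

\section{Discussion}

We determined which minimizer gradient flow selects in the unconstrained features model, and we found that for large training sets, the choice is made by within-class variation that the linearized flow ignores.
Our results are asymptotic, with $C$ and $p$ fixed and with centered initial features, and several problems remain.
How fast does the error in Theorem~\ref{thm.main} decay?
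What replaces the formula when $p$ grows in proportion to $N$, or when the initial features have nonzero mean?
If the initial features already carry information about the labels, how much is needed to keep the class means out of the quietest directions?
Do cross-entropy loss and deep networks share the preference for these directions?

\end{document}
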